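# INVERSE FUNCTIONS FOR SET-VALUED MAPPINGS WITH CONTINUOUS INNER PREDERIVATIVES: THE LIPSCHITZ THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inverse mapping theorem for inner prederivatives can be strengthened so as to produce a local homeomorphism. We consider mappings $F:\mathbb R^n\rightrightarrows\mathbb R^n$, $n\ge2$, with closed graph, having at each point of the graph an invertible linear inner prederivative that depends on the point with a given concave modulus of continuity $\omega$. We prove that the graphs of all such mappings contain a homeomorphism between open sets if and only if $\omega(t)=O(t)$. For every other modulus we construct a metrically regular mapping of this kind, arbitrarily close to the identity, whose inverse has continuous selections through every point of its graph, none of which is injective, or of class $W^{1,1}$, on any open set. We also show that prederivatives of class $C^k$ yield inverse functions of class $C^k$ but, in general, not of class $C^{k+1}$.

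**Mathematics Subject Classification.** 49J52, 49J53, 54C65.

**Keywords and phrases.** Inner prederivative, inverse mapping theorem, metric regularity, continuous selection, modulus of continuity.

## 1. Introduction

In [9], Geoffroy and Marcelin carried Ioffe's inner prederivatives [10] over to set-valued mappings. They showed that, under metric regularity, an inner prederivative of $F$ with a bounded inverse can be inverted to give an inner prederivative of $F^{-1}$. This is the counterpart of the formula for the derivative of an inverse function. The classical inverse function theorem has a second conclusion, the existence of a local homeomorphism, which it draws from the continuity of the derivative. In this paper we determine how much continuity of the inner prederivatives is needed for that conclusion.

We work with closed-graph mappings in $\mathbb R^n$, $n\geq 2$, having an invertible linear inner prederivative at every point of their graph. If the prederivative is a Lipschitz function of the point, a classical argument provides a local homeomorphism inside the graph (see Thm. 2.2). Our main result is that no weaker modulus of continuity suffices, and that the failure can occur on every open set at once (see Thm. 5.1). This is so even for moduli such as $t\log(1/t)$, for which the associated differential equations have unique solutions and both $F$ and $F^{-1}$ have continuous local selections through every point.

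Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\|\cdot\|$ is the operator norm on the space $\mathcal L(\mathbb R^n)$ of linear maps. Pairs are normed by $|(x,y)|=|x|+|y|$, and $d(x,C)$ is the distance from $x$ to a set $C$. The graph of $F$, always assumed nonempty, is written $\operatorname{gph}F$. A *selection* of $F$ on a set $U$ is a function $f$ with $f(x)\in F(x)$ for all $x\in U$. The mapping $F$ is *metrically regular* at $\bar x$ for $\bar y\in F(\bar x)$ if $d(x,F^{-1}(y))\le C\,d(y,F(x))$ for some $C$ and all $(x,y)$ near $(\bar x,\bar y)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. It is subadditive, and either $\omega(t)\le Lt$ for some $L$, or

$$\lim_{t\downarrow0}\omega(t)/t=\infty. \tag{1.1}$$

It is an *Osgood modulus* if $\int_0^1dt/\omega(t)=\infty$.

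**Definition 1.1** (Inner prederivatives [9])**.** A positively homogeneous mapping $H$ is an inner prederivative of $F$ at $\bar x$ for $\bar y\in F(\bar x)$ if, for each $\delta>0$, the inclusion $H(x-\bar x)\subset F(x)-\bar y+\delta|x-\bar x|\mathbb B$ holds for all $x$ near $\bar x$.

When $H$ is a linear map, this means that

$$d\big(\bar y+Hu,\,F(\bar x+u)\big)=o(|u|)\quad\text{as }u\to0. \tag{1.2}$$

**Definition 1.2** (Fields and branches)**.** Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and let $\omega$ be a modulus. An *$\omega$-field* for $F$ is a map $A:\operatorname{gph}F\to\mathcal L(\mathbb R^n)$ such that $A(x,y)$ is an inner prederivative of $F$ at $x$ for $y$ for every $(x,y)\in\operatorname{gph}F$, and

$$\|A(z)-A(z')\|\le\omega(|z-z'|)\quad\text{for all }z,z'\in\operatorname{gph}F.$$

If $\omega(t)\le Lt$, we speak of a *Lipschitz field*. A *branch* of $F$ is a selection that is a homeomorphism between two nonempty open subsets of $\mathbb R^n$.

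The inverse of a branch of $F$ is a branch of $F^{-1}$. We do not ask a branch to coincide locally with the whole graph, so its existence is a much weaker requirement than strong metric regularity (see [6]).

Curves in the graph are supplied by the following result of Nagumo [13] (see also [2], Chap. 4).

**Theorem 1.3** (Nagumo)**.** *Let $G\subset\mathbb R^d$ be closed, and let $v:G\to\mathbb R^d$ be continuous with at most linear growth. Assume that $\liminf_{t\downarrow0}d(z+tv(z),G)/t=0$ for all $z\in G$. Then every point of $G$ is the initial value of a $C^1$ solution $z:[0,\infty)\to G$ of $\dot z=v(z)$.*

**Lemma 1.4.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph and an $\omega$-field $A$.*

(i) *For every $\bar z\in\operatorname{gph}F$ and $u\in\mathbb R^n$ there is a $C^1$ curve $z_u:[0,1]\to\operatorname{gph}F$ such that*

$$z_u(0)=\bar z,\qquad \dot z_u=\big(u,A(z_u)u\big). \tag{1.3}$$

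(ii) *If $\|A-I\|\le1/2$ on $\operatorname{gph}F$, then $F$ and $F^{-1}$ are metrically regular at all points of their graphs.*

*Proof.* By (1.2), every vector $(u,A(z)u)$ satisfies the tangency condition of Theorem 1.3 at $z$. The concavity of $\omega$ gives linear growth, and (i) follows.

In case (ii), both $\|A\|$ and $\|A^{-1}\|$ are at most $2$. Let $y\in F(x)$ and let $x',y'$ be arbitrary. Taking $u=x'-x$ in (i), we get $d(y,F(x'))\le2|x'-x|$. Theorem 1.3, applied to $v(z)=(A(z)^{-1}(y'-y),\,y'-y)$, gives $d(x,F^{-1}(y'))\le2|y'-y|$. These two estimates prove (ii). □

The paper is organized in the following way. Section 2 contains the positive results and shows that they cannot gain a derivative. In Section 3 we introduce an obstruction to the injectivity of selections and prove its stability. In Section 4 we create this obstruction over a prescribed disc by a small perturbation. The main theorem is proved in Section 5 and compared with earlier work in Section 6.

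## 2. Inverse mapping theorem for Lipschitz fields

We first recall the linear case of ([9], Thm. 2.5).

**Theorem 2.1** (Geoffroy, Marcelin [9])**.** *Let $F$ be metrically regular at $\bar x$ for $\bar y$, and let the invertible linear map $H$ be an inner prederivative of $F$ at $\bar x$ for $\bar y$. Then $H^{-1}$ is an inner prederivative of $F^{-1}$ at $\bar y$ for $\bar x$.*

To obtain single-valued functions, we lift the rays issuing from a point. This is the usual method for connections, which goes back to Ehresmann [7], and we claim no novelty for it.

**Theorem 2.2** (Existence of branches)**.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph and an $\omega$-field $A$, and let $\bar z=(\bar x,\bar y)\in\operatorname{gph}F$.*

(i) *If $\omega$ is an Osgood modulus, then $F$ has a continuous selection $f$ on $\mathbb R^n$ with $f(\bar x)=\bar y$, which is differentiable at $\bar x$ with derivative $A(\bar z)$.*

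(ii) *If $A$ is a Lipschitz field and $A(\bar z)$ is invertible, then $f$ restricts to a bi-Lipschitz branch on a neighborhood of $\bar x$.*

(iii) *If, in addition, $A$ is the restriction of a $C^k$ map on $\mathbb R^{2n}$, $k\ge1$, then this branch is a $C^k$ diffeomorphism.*

*Proof.* (i) Let $|u|,|u'|\le R$. By Gronwall's lemma, the solutions of (1.3) stay in a bounded set depending on $R$. Hence $|z_u(t)-\bar z|\le C|u|$, and $\Delta(t)=|z_u(t)-z_{u'}(t)|$ satisfies

$$\Delta(t)\le C|u-u'|+R\int_0^t\omega(\Delta(s))\,ds. \tag{2.1}$$

Bihari's inequality [4] gives $\int_\alpha^{\Delta(t)}ds/\omega(s)\le R$ whenever $C|u-u'|<\alpha<\Delta(t)$. By the Osgood condition, $z_u$ is therefore unique and depends continuously on $u$. The function

$$f(\bar x+u)=\bar y+\int_0^1A(z_u(t))u\,dt,$$

which is the second component of $z_u(1)$, has the required properties.

(ii) For $|u|,|u'|\le r\le1$, inequality (2.1) now gives $\Delta(t)\le C'|u-u'|$. Consequently,

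$$f(\bar x+u)-f(\bar x+u')-A(\bar z)(u-u')=\int_0^1\Big[\big(A(z_u)-A(\bar z)\big)(u-u')+\big(A(z_u)-A(z_{u'})\big)u'\Big]dt$$

has norm at most $C''r|u-u'|$. If $C''r\|A(\bar z)^{-1}\|<1$, the contraction principle shows that $f$ is a bi-Lipschitz homeomorphism of the open ball of radius $r$ about $\bar x$ onto an open set.

(iii) The solutions of a $C^k$ differential equation are $C^k$ functions of its parameters. Thus $f$ is $C^k$, and a bi-Lipschitz $C^k$ map between open sets is a $C^k$ diffeomorphism. □

**Remark 2.3.** If $n=1$ and $A(\bar z)\neq0$, the curves (1.3) with $u=\pm1$ give a $C^1$ branch through $\bar z$, whatever the modulus. The question is therefore of interest only for $n\ge2$.

For a single-valued function, a derivative of class $C^k$ gives an inverse of class $C^{k+1}$. The next proposition shows that set-valued mappings lose this extra derivative. From now on we identify $\mathbb R^2$ with $\mathbb C$ and put $\theta(x)=\arg(x)/2\pi$. This function is defined modulo $1$, and $d\theta$ is a smooth $1$-form on $\mathbb C\setminus\{0\}$.

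**Proposition 2.4** (Loss of one derivative)**.** *Let $n\ge2$ and $k\ge0$. There is a mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph and a Lipschitz field $A$, $\|A-I\|\le1/2$, that has no $C^{k+1}$ selection on any neighborhood of $0$. If $k\ge1$, the field is the restriction of a $C^k$ map on $\mathbb R^{2n}$.*

*Proof.* It suffices to treat $n=2$ and then take the product with the identity of $\mathbb R^{n-2}$. Let $w:\mathbb R\to\mathbb R$ be $1$-periodic, Lipschitz, of class $C^k$, and of class $C^{k+1}$ on no interval. Choose smooth functions $\chi_j,\xi_j$ with compact support in $\{2^{-j-1}<|x|<2^{-j}\}$, such that $\xi_j=1$ near $\operatorname{supp}\chi_j$ and $\chi_j=1$ on a circle $\Gamma_j$ centered at $0$. Set

$$\beta=\sum_j\frac{\xi_j}{q_j}\,d\theta,\qquad R(x,\varphi)=1+\sum_j\alpha_j\,w(q_j\varphi-\theta)\chi_j,\qquad P(x,\varphi)=\sum_j\alpha_j\,w(q_j\varphi-\theta)\,d\chi_j.$$

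Take the integers $q_j$ so large that $\beta$ is smooth and $|\beta|\le1/(16\pi)$. Then take $\alpha_j>0$ so small that the last two series converge in the Lipschitz and $C^k$ norms, with $1/2\le R\le2$ and $|P|\le1/4$. Define

$$F(x)=\{x+R(x,\varphi)e^{2\pi i\varphi}\mid\varphi\in\mathbb R\},\qquad Au=u+(Pu+2\pi iR\,\beta u)e^{2\pi i\varphi}.$$

The graph is closed, and $e^{2\pi i\varphi}=(y-x)/|y-x|$ on it. Thus $A$, as a function of $(x,y)$, has the stated regularity, and $\|A-I\|\le1/2$.

Along a curve $(x+tu,\varphi(t))$ with $\dot\varphi=\beta u$, the quantity $q_j\varphi-\theta$ is locally constant near $\operatorname{supp}\chi_j$. The corresponding point of $F(x+tu)$ therefore has velocity $Au$. This gives (1.2), so $A$ is a field for $F$.

Suppose that $f$ is a $C^{k+1}$ selection on a disc about $0$. Then $f(x)-x=R(x,\psi(x))e^{2\pi i\psi(x)}$, where $\psi$ and $R(\cdot,\psi(\cdot))$ are real functions of class $C^{k+1}$. Parametrize by $\theta\in\mathbb R$ a circle $\Gamma_j$ contained in the disc. Then $\eta=q_j\psi-\theta$ and $w\circ\eta$ are of class $C^{k+1}$, and $\eta(1)=\eta(0)-1$. Inverting $\eta$ near a point where $\eta'\ne0$, we find that $w$ is $C^{k+1}$ on an interval, a contradiction. □

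## 3. A stable obstruction to injectivity

In this section and the next, we fix $\varepsilon\in(0,1/4]$ and a modulus $\omega$ satisfying (1.1).

Let $M=\mathbb C\times\mathbb R$, with points $p=(x,\varphi)$. A function on $M$ is called *periodic* if it is $1$-periodic in $\varphi$. Let $\mathcal G$ be the group of homeomorphisms $h$ of $M$ such that $h-\mathrm{id}$ is bounded and periodic. It is complete for the metric

$$d_{\mathcal G}(h,h')=\sup|h-h'|+\sup|h^{-1}-h'^{-1}|.$$

For $h\in\mathcal G$ we put

$$\Phi(x,\varphi)=x+\tfrac{\varepsilon}{2}e^{2\pi i\varphi},\qquad\Psi_h=\Phi\circ h,\qquad S_h(x)=\{\Psi_h(x,\varphi)\mid\varphi\in\mathbb R\}.$$

The inverse of our example will be one of the mappings $S_h$.

Consider the following flows on $M$:

$$V_t(x,\varphi)=(x,\varphi+t),\qquad W_t(x,\varphi)=\big(x+\tfrac\varepsilon2e^{2\pi i\varphi}-\tfrac\varepsilon2e^{2\pi i(\varphi+t)},\ \varphi+t\big),\qquad W^h_t=h^{-1}\circ W_t\circ h.$$

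The flow $V$ preserves $x$, while $W^h$ preserves $\Psi_h$. Both commute with $V_1$, and $W^h_t(p)\ne p$ for $t\neq0$. For $\sigma\in\{1,-1\}$, a *$\sigma$-chain* is a path made of finitely many consecutive arcs, each of the form $t\mapsto V_t(p)$ or $t\mapsto W^h_{\sigma t}(p)$, $0\le t\le T$.

**Definition 3.1** (Blocked discs)**.** We say that $h$ *blocks* an open disc $D\subset\mathbb C$ if there is a nonempty compact set $E\subset D$ with the following property. For both values of $\sigma$ and every $(x,\varphi)\in E\times\mathbb R$, some $\sigma$-chain in $D\times\mathbb R$ leads from $(x,\varphi)$ to a point $(x',\varphi')$ with $x'\in\operatorname{int}E$ and $\varphi'<\varphi$.

**Lemma 3.2.** *If $h$ blocks $D$ and $\psi:D\to\mathbb R$ is continuous, then $s(x)=\Psi_h(x,\psi(x))$ is not injective on $D$.*

*Proof.* Assume that $s$ is injective, and put $\ell(x,\varphi)=\varphi-\psi(x)$. Let $Q$ be the set of pairs $(x,t)\in D\times(0,\infty)$ such that $W^h_\tau(x,\psi(x))\in D\times\mathbb R$ for all $\tau\in[0,t]$. This set is open, and its section over each $x\in D$ is a nonempty interval. Hence $Q$ is connected.

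The continuous function $(x,t)\mapsto\ell\big(W^h_t(x,\psi(x))\big)$ has no zero in $Q$. Indeed, a zero would give a point $(x',\psi(x'))\ne(x,\psi(x))$ with the same value of $\Psi_h$, so that $x'\ne x$ and $s(x')=s(x)$. Let $\sigma$ be the constant sign of this function.

We claim that a $\sigma$-chain in $D\times\mathbb R$ cannot leave the set $\{\ell\ge0\}$. This is clear for arcs of $V$. If $\sigma=1$, an arc of $W^h$ going from $\{\ell\ge0\}$ to $\{\ell<0\}$ would contain a zero of $\ell$ followed by a negative value, contrary to the choice of $\sigma$.

Let $\sigma=-1$, and consider an arc $t\mapsto W^h_{-t}(p)$ with $\ell(p)>0$. If $\ell$ vanished at a point $p'$ of this arc, then $p=W^h_t(p')$ for some $t>0$, and we would have $\ell(p)<0$. So the arc stays in $\{\ell>0\}$. The case $\ell(p)=0$ follows by replacing $p$ with $V_\tau(p)$ and letting $\tau\downarrow0$. This proves the claim.

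Now let $x$ minimize $\psi$ over $E$, and follow the $\sigma$-chain of Definition 3.1 from $(x,\psi(x))$. Its endpoint satisfies $x'\in E$ and $\psi(x')\le\varphi'<\psi(x)$, a contradiction. □

**Lemma 3.3.** *The set of all $h\in\mathcal G$ that block a given disc $D$ is open.*

*Proof.* Let $h$ block $D$ with the set $E$, and let $h_j\to h$. Suppose that, for each $j$, the condition of Definition 3.1 fails for $h_j$ and $E$ at some point $p_j$ and for some sign. By periodicity we may take $p_j\in E\times[0,1]$. Passing to a subsequence, we may assume that $p_j\to p$ and that the sign $\sigma$ is fixed.

Take the $\sigma$-chain for $h$ starting at $p$ given by Definition 3.1. Form the chains for $h_j$ starting at $p_j$ with the same types of arcs and the same durations. They converge uniformly to the first one. The requirements on a chain are open conditions, so they hold for large $j$, a contradiction. □

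## 4. Perturbations of smooth models

We will obtain $h$ as a limit of diffeomorphisms, each accompanied by a field.

**Definition 4.1** (Models)**.** A *model* is a pair $(h,\beta)$, where $h\in\mathcal G$ is a $C^\infty$ diffeomorphism and $\beta:M\to(\mathbb R^2)^*$ is $C^\infty$ and periodic. We require that $h-\mathrm{id}$ and $\beta$ vanish for large $|x|$, and that $\Psi=\Psi_h$ satisfy

$$|\Psi(x,\varphi)-\Psi(x,\varphi')|\ge c\,d(\varphi-\varphi',\mathbb Z)\quad\text{for all }x,\varphi,\varphi' \tag{4.1}$$

with some $c>0$. We associate with a model the maps

$$Z(p)=(x,\Psi(p)),\qquad a(p)u=D_x\Psi(p)u+(\beta(p)u)\,\partial_\varphi\Psi(p).$$

The model is *admissible* if there is $\lambda\in(0,1)$ such that, for all $p=(x,\varphi)$ and $p'$,

$$|\Psi(p)-x|\le\lambda\varepsilon,\qquad\|a(p)-I\|\le\lambda\varepsilon,\qquad\|a(p)-a(p')\|\le\lambda\,\omega(|Z(p)-Z(p')|). \tag{4.2}$$

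The model $(\mathrm{id},0)$ is admissible. In any model, $|\partial_\varphi\Psi|\ge c$, and the derivatives of $\Psi$ and $a$ of each positive order are bounded. The next lemma is the only place in the construction where (1.1) is used.

**Lemma 4.2.** *Let $(h,\beta)$ be an admissible model, and let $(h_j,\beta_j)$ be models with $\Psi_j\to\Psi$ and $a_j\to a$ uniformly. Assume that the Lipschitz constants of $\Psi_j$ and $a_j$ are bounded, and that (4.1) holds for $\Psi_j$ with a constant independent of $j$. Then $(h_j,\beta_j)$ is admissible for large $j$.*

*Proof.* Fix $\lambda'\in(\lambda,1)$. For large $j$, the first two inequalities of (4.2) hold with $\lambda'$. For the third, put $t=|Z_j(p)-Z_j(p')|$. The assumptions give $|x-x'|+d(\varphi-\varphi',\mathbb Z)\le Ct$, and hence $\|a_j(p)-a_j(p')\|\le Lt$, with $C$ and $L$ independent of $j$. By (1.1), there is $t_0>0$ such that $Lt\le\lambda\omega(t)$ for $t\le t_0$.

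Let $\delta_j=\sup|\Psi_j-\Psi|+\sup\|a_j-a\|$. For $t\ge t_0$,

$$\|a_j(p)-a_j(p')\|\le\lambda\omega(t)+\omega(2\delta_j)+2\delta_j\le\lambda'\omega(t)$$

as soon as $\omega(2\delta_j)+2\delta_j\le(\lambda'-\lambda)\omega(t_0)$. □

We will insert many small copies of the following curve into the values of $S_h$.

**Lemma 4.3.** *For every $K\ge1$ there is a smooth family of curves $\gamma_s:\mathbb R\to\mathbb C$, $0\le s\le1$, with the following properties, where $\gamma=\gamma_1$.*

(i) *One has $\gamma_0(t)=t$, $\gamma_s(t+1)=\gamma_s(t)+1$ and $|\gamma_s(t)-\gamma_s(t')|\ge c_K|t-t'|$ for some $c_K>0$.*

(ii) *There is a finite family $\mathcal J$ of $1$-periodic subsets of $\mathbb R$, each meeting $[0,1]$ in finitely many intervals, such that every point of $K\mathbb B$ is within distance $1$ of one of the numbers $\mu(J)=\int_{J\cap[0,1]}\gamma'(t)\,dt$, $J\in\mathcal J$.*

(iii) *The length of $\gamma|_{[0,1]}$ is at least $K$.*

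*Proof.* Take an integer $\nu\ge4K+1$ and a smooth real function $b$ with compact support in $(0,1/2)$, such that $b(1/8)=0$ and $b(1/4)=1$. Consider the diffeomorphism of $\mathbb C$ given by

$$j+\zeta\longmapsto j+\zeta\,e^{2\pi is\nu b(|\zeta|)}\qquad(j\in\mathbb Z,\ |\zeta|\le1/2)$$

and equal to the identity elsewhere. Its inverse is Lipschitz, uniformly in $s$. Its restriction $\gamma_s$ to $\mathbb R$ therefore satisfies (i).

On $[1/8,1/4]$ the curve $\gamma$ turns $\nu$ times around $0$, at distance at least $1/8$. Hence, for every unit vector $e$,

$$\int_0^1\max\{\langle e,\gamma'(t)\rangle,0\}\,dt\ge\frac{\nu-1}4\ge K. \tag{4.3}$$

This gives (iii). By Lyapunov's theorem [11], the set of integrals of $\gamma'$ over measurable subsets of $[0,1]$ is compact and convex. Its support function is the left-hand side of (4.3), so it contains $K\mathbb B$. To obtain (ii), take a finite $\frac12$-net of $K\mathbb B$ and approximate the corresponding measurable sets by finite unions of intervals. □

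The idea of the perturbation is as follows. We first arrange that following the field once around a small annulus lowers $\varphi$ by a fixed amount. We then insert spirals, which allow chains of either sign to go around the annulus while giving back only a fraction of that amount.

**Proposition 4.4** (Blocking one disc)**.** *Let $(h,\beta)$ be an admissible model, $D$ an open disc, $\delta>0$ and $k\ge1$. There is an admissible model $(h^*,\beta^*)$ with*

$$d_{\mathcal G}(h^*,h)+\sup\|a^*-a\|\le\delta$$

*such that every $\tilde h$ in some neighborhood of $h^*$ in $\mathcal G$ has the following two properties.*

(a) *$\tilde h$ blocks $D$.*

(b) *If $\psi:D\to\mathbb R$ is continuous and $s=\Psi_{\tilde h}(\cdot,\psi(\cdot))$ belongs to $W^{1,1}(D)$, then $\int_D\|Ds\|\ge k$.*

*Proof.* After a translation, we may assume that $D$ is centered at $0$. In Steps 1–3 we make three modifications, each of which preserves admissibility and changes $h$ and $a$ as little as we wish. Note that $d_{\mathcal G}(h\circ g,h)\to0$ when $g\in\mathcal G$ and $\sup|g-\mathrm{id}|\to0$, because $h$ is Lipschitz. Fix a smooth function $\chi_0$ on $\mathbb C$, equal to $1$ on $6\mathbb B$ and supported in $7\mathbb B$.

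*Step 1. Normalization.* For small $\tau>0$, let

$$g(x,\varphi)=(x,g_2(x,\varphi)),\qquad g_2(x,\varphi)=\varphi+\chi_0(x/\tau)\,\beta(0,\varphi)x.$$

Since $\partial_\varphi g_2=1+O(\tau)$, this is a diffeomorphism in $\mathcal G$, and $g-\mathrm{id}=O(\tau)$. The pair

$$\Big(h\circ g,\ \frac{\beta\circ g-D_xg_2}{\partial_\varphi g_2}\Big)$$

is a model whose associated maps are $Z\circ g$ and $a\circ g$. It is therefore admissible, and its second component vanishes at $x=0$. Thus we may assume that $\beta(0,\cdot)=0$.

*Step 2. Twisting the field on an annulus.* Let $\xi:\mathbb C\to(\mathbb R^2)^*$ be smooth, supported in $7\mathbb B$, and equal to $d\theta$ on $\{1\le|x|\le6\}$. For a large integer $q$, put $\kappa=1/q$, $r=\sqrt\kappa$ and

$$\beta_r(x,\varphi)=\big(1-\chi_0(x/r)\big)\beta(x,\varphi)+r\,\xi(x/r).$$

Because $|\beta(x,\varphi)|\le C|x|$, we have $\beta_r-\beta=O(r)$, and the first derivatives of $\beta_r$ are bounded independently of $r$. By Lemma 4.2, $(h,\beta_r)$ is admissible for large $q$. Fix such a $q$ with $7r\mathbb B\subset D$, and call the resulting model $(h,\beta)$ again. We now have

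$$\beta=\kappa\,d\theta\quad\text{on }\Omega\times\mathbb R,\qquad\text{where }\Omega=\{r<|x|<6r\}.$$

On $\Omega\times\mathbb R$ we use the local coordinates $(x,\eta)$, where

$$\eta=\varphi-\kappa\theta(x).$$

The function $\eta$ is defined modulo $\kappa$, and its increment along a path is well defined. In these coordinates $\partial_\eta\Psi=\partial_\varphi\Psi$, and $a$ is the derivative of $\Psi$ in $x$ at fixed $\eta$.

Define the real-linear isomorphisms $\Lambda(p):\mathbb C\to\mathbb C$ by

$$\Lambda(p)\zeta=a(p)^{-1}\big(\zeta\cdot\partial_\varphi\Psi(p)\big),$$

where the dot is complex multiplication. Let $C_0$ bound $\|\Lambda\|$ and $\|\Lambda^{-1}\|$, and let $c$ be as in (4.1). Choose $K$ such that

$$K\ge4C_0^2+2,\qquad \frac{46\,rC_0}{K}\le\frac\kappa2,\qquad \frac{cK\kappa}2\ge16\pi r+\frac kr+2, \tag{4.4}$$

and take $\gamma_s$ and $\mathcal J$ from Lemma 4.3. From here on, the constants in $O(\cdot)$ may depend on all these choices, but not on the integer $N$ introduced next, nor on the points considered.

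*Step 3. Inserting the spirals.* Let $\chi:\mathbb C\to[0,1]$ be smooth, compactly supported in $\Omega$, and equal to $1$ on $\{2r\le|x|\le5r\}$. Let $N$ be a large multiple of $q$. Then $N\eta$ is well defined modulo $1$, so that

$$v_N(p)=\frac1N\,\Lambda(p)\big(\gamma_{\chi(x)}(N\eta)-N\eta\big)$$

is a smooth periodic function vanishing for $x\notin\operatorname{supp}\chi$. Define $g_N$ in the coordinates $(x,\eta)$ by

$$g_N(x,\eta)=(x+v_N(x,\eta),\,\eta),$$

and extend it by the identity outside $\Omega\times\mathbb R$. In these coordinates,

$$v_N,\ D_xv_N,\ D_x^2v_N=O(1/N),\qquad\partial_\eta v_N,\ \partial_\eta D_xv_N=O(1). \tag{4.5}$$

For large $N$, the map $g_N$ is thus a local diffeomorphism with $g_N-\mathrm{id}=O(1/N)$. Being proper, it is a covering of $M$, hence a diffeomorphism. Put $h_N=h\circ g_N$. The maps associated with $(h_N,\beta)$ are

$$\Psi_N(x,\eta)=\Psi(x+v_N,\eta),\qquad a_N(x,\eta)=a(x+v_N,\eta)\,(I+D_xv_N).$$

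By (4.5), $\Psi_N-\Psi$ and $a_N-a$ are $O(1/N)$, and the Lipschitz constants of $\Psi_N$ and $a_N$ are bounded. The definition of $\Lambda$ also gives

$$\partial_\eta\Psi_N=\gamma'_{\chi(x)}(N\eta)\cdot\partial_\eta\Psi+O(1/N). \tag{4.6}$$

Integrating, we obtain, for $|\eta'-\eta|=O(1/N)$,

$$\Psi_N(x,\eta')-\Psi_N(x,\eta)=\frac1N\big(\gamma_{\chi(x)}(N\eta')-\gamma_{\chi(x)}(N\eta)\big)\cdot\partial_\eta\Psi(x,\eta)+O\Big(\frac{|\eta'-\eta|}N\Big). \tag{4.7}$$

Let us check (4.1) for $\Psi_N$. We may assume that $x\in\Omega$ and $|\varphi-\varphi'|\le1/2$. Let $|\Psi_N-\Psi|\le C_1/N$. If $|\varphi-\varphi'|\ge4C_1/(cN)$, then (4.1) for $\Psi$ gives the inequality with constant $c/2$. Otherwise, (4.7) and Lemma 4.3(i) give it with constant $cc_K/2$, for large $N$. By Lemma 4.2, $(h_N,\beta)$ is an admissible model for large $N$.

*Step 4. For large $N$, $h_N$ blocks $D$.* Take $E=\{3r\le|x|\le4r\}$. The generator of $W^{h_N}$ is a nowhere vanishing vector field, and over $\Omega$ its components satisfy

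$$a_N\dot x+\dot\eta\,\partial_\eta\Psi_N=0.$$

Since $a_N$ is invertible, $\dot\eta$ never vanishes, and it has a constant sign on the connected set $\Omega\times\mathbb R$. By (4.6), over $\{2r\le|x|\le5r\}$ the orbits satisfy

$$\frac{dx}{d\eta}=-\Lambda\,\gamma'(N\eta)+O(1/N). \tag{4.8}$$

For one value of $\sigma$, chains follow these orbits with $\eta$ increasing, and for the other with $\eta$ decreasing. In both cases, arcs of $V$ increase $\eta$ at fixed $x$.

Let $p=(x,\varphi)$ with $d(x,E)\le r/2$, and let $J\in\mathcal J$. We define a short chain starting at $p$, called a *move*.

- In the increasing case, let $\eta$ increase by $1/N$. Follow the orbits (4.8) while $N\eta\in J$, and follow $V$ otherwise. The displacement of $x$ is $-N^{-1}\Lambda(p)\mu(J)+O(N^{-2})$.
- In the decreasing case, let $\eta$ decrease by $1/N$ along the orbits (4.8), with the following detours. After each maximal subinterval of this range on which $N\eta\in J$, go back up over that subinterval along $V$, and descend it a second time along (4.8). Since $\int_0^1\gamma'=1$, the displacement of $x$ is $N^{-1}\Lambda(p)(1+\mu(J))+O(N^{-2})$.

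Here we used that a move has length $O(1/N)$, so that $\Lambda=\Lambda(p)+O(1/N)$ along it. Lemma 4.3(ii) now gives the following, for large $N$ and for either sign:

> any prescribed displacement of $x$ of length at most $(K-1)/(C_0N)$ is achieved, up to an error of at most $2C_0/N$, by a move whose net increment of $\eta$ is at most $1/N$.

Let $(x,\varphi)\in E\times\mathbb R$. Consider the planar path that goes radially from $x$ to the circle of radius $7r/2$, and then once clockwise around this circle. Its length is less than $23r$. Divide it into at most $46\,rC_0N/K+1$ pieces of length at most $K/(2C_0N)$. By the first inequality in (4.4),

$$\frac K{2C_0N}+\frac{2C_0}N\le\frac{K-1}{C_0N}.$$

Hence, from any point whose $x$-component is within $2C_0/N$ of one division point, a single move brings the $x$-component within $2C_0/N$ of the next.

Concatenating these moves, we get a $\sigma$-chain from $(x,\varphi)$ whose $x$-component follows the planar path within $O(1/N)$. For large $N$ it stays in $D\times\mathbb R$ and ends over $\operatorname{int}E$. The increment of $\theta$ along it is $-1+O(1/N)$. The increment of $\varphi=\eta+\kappa\theta$ is therefore at most

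$$\frac{46\,rC_0}K-\kappa+O(1/N)\le-\frac\kappa2+O(1/N),$$

which is negative for large $N$. Thus $h_N$ blocks $D$. By Lemma 3.3, property (a) holds in a neighborhood of $h_N$.

*Step 5. Property* (b). By Lemma 4.3(iii), there is a partition of $[0,1]$ into $m_0$ intervals for which the polygon inscribed in $\gamma$ has length at least $K/2$. Let $T\subset\mathbb R$ be the periodic extension of its set of nodes.

Let $\psi:D\to\mathbb R$ be continuous and let $R\in[3r,4r]$. For $\theta\in[0,1]$, put

$$x(\theta)=Re^{2\pi i\theta},\qquad\eta(\theta)=\psi(x(\theta))-\kappa\theta.$$

Since $\eta(1)=\eta(0)-\kappa$, the interval $[N\eta(1),N\eta(0)]$ contains $N\kappa-1$ consecutive intervals $[j,j+1]$, $j\in\mathbb Z$. Let $N\eta_0>\dots>N\eta_m$ be the points of $T$ in their union, where $m=m_0(N\kappa-1)$. Let $\theta_j$ be the first parameter at which $\eta(\theta)=\eta_j$. Then $\theta_0<\dots<\theta_m$. Put $p_j=(x(\theta_j),\psi(x(\theta_j)))\in M$.

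We pass from $p_{j-1}$ to $p_j$ by changing first $\eta$ and then $\theta$. At fixed $\eta$, the derivative of $\Psi_N$ in $\theta$ has norm at most $2\pi R\|a_N\|\le16\pi r$. Together with (4.7), this gives

$$|\Psi_N(p_j)-\Psi_N(p_{j-1})|\ge\frac cN\,|\gamma(N\eta_j)-\gamma(N\eta_{j-1})|-O(N^{-2})-16\pi r(\theta_j-\theta_{j-1}).$$

Summing over $j$ and using (4.4), we get

$$\sum_{j=1}^m|\Psi_N(p_j)-\Psi_N(p_{j-1})|\ge\frac{cK\kappa}2-16\pi r-O(1/N)\ge\frac kr+1$$

for all $N$ beyond a bound independent of $\psi$ and $R$.

Fix $N$ large enough for Steps 3–5, and set $(h^*,\beta^*)=(h_N,\beta)$. If $\tilde h$ is so close to $h^*$ that $|\Psi_{\tilde h}-\Psi_N|\le1/(2m)$, then the curve $\theta\mapsto s(Re^{2\pi i\theta})$ has length at least $k/r$ for every $R\in[3r,4r]$. If the continuous function $s$ belongs to $W^{1,1}(D)$, then for almost every $R$ this length is at most the integral of $\|Ds\|$ over the circle of radius $R$. Integrating in $R$ gives (b). □

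## 5. A mapping without branches

We are now in a position to prove the main result.

**Theorem 5.1** (Nonexistence of inverse functions)**.** *Let $n\ge2$, let $\varepsilon>0$, and let $\omega$ be a modulus such that $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph and an $\omega$-field $A$ having the following properties.*

(i) *One has $|y-x|\le\varepsilon$ and $\|A(x,y)-I\|\le\min\{\varepsilon,1/2\}$ on $\operatorname{gph}F$. The mappings $F$ and $F^{-1}$ are metrically regular at all points of their graphs, and all their values are Jordan curves.*

(ii) *For every $(\bar x,\bar y)\in\operatorname{gph}F$, there are continuous selections $f$ of $F$ and $s$ of $F^{-1}$ on $\mathbb R^n$ with $f(\bar x)=\bar y$ and $s(\bar y)=\bar x$. They are differentiable at $\bar x$ and $\bar y$ respectively, with derivatives $A(\bar x,\bar y)$ and $A(\bar x,\bar y)^{-1}$.*

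(iii) *No continuous selection of $F$ or of $F^{-1}$ on a nonempty open set is injective. In particular, $F$ has no branch.*

(iv) *No continuous selection of $F^{-1}$ on a nonempty open set belongs to $W^{1,1}_{\rm loc}$. In particular, no such selection is Lipschitz, and none is differentiable at every point.*

*Proof.* We may assume that $\varepsilon\le1/2$. Let $\omega_*(t)=t\log(e/t)$ for $0<t\le1$, with $\omega_*(0)=0$ and $\omega_*(t)=1$ for $t\ge1$. Then $\omega_1=\frac14\min\{\omega,\omega_*\}$ is an Osgood modulus satisfying (1.1). We apply Sections 3 and 4 with $\varepsilon/2$ and $\omega_1$ in place of $\varepsilon$ and $\omega$. We treat $n=2$ first.

*Construction.* Enumerate as $D_1,D_2,\dots$ the open discs with rational center and radius. Start from $(h_0,\beta_0)=(\mathrm{id},0)$ and $\delta_0=1$. At stage $k\ge1$, apply Proposition 4.4 to $(h_{k-1},\beta_{k-1})$, $D_k$, $\delta_{k-1}/2$ and $k$. This gives an admissible model $(h_k,\beta_k)$, with some constant $c_k$ in (4.1). Choose $0<\delta_k\le\delta_{k-1}/2$ so small that every $\tilde h$ with $d_{\mathcal G}(\tilde h,h_k)\le\delta_k$ has properties (a) and (b) for $D_k$ and $k$, and satisfies

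$$\sup|\Psi_{\tilde h}-\Psi_{h_k}|\le\frac{c_k}{4k}. \tag{5.1}$$

The sequence $h_k$ converges to some $h\in\mathcal G$, with $d_{\mathcal G}(h,h_k)\le\delta_k$ for all $k$. The maps $a_k$ converge uniformly to a periodic map $a$. Put $S=S_h$ and $Z(x,\varphi)=(x,\Psi_h(x,\varphi))$.

If $d(\varphi-\varphi',\mathbb Z)\ge1/k$, then (4.1) and (5.1) give $|\Psi_h(x,\varphi)-\Psi_h(x,\varphi')|\ge c_k/(2k)$. Thus $Z$ induces a continuous, injective and proper map on $\mathbb C\times(\mathbb R/\mathbb Z)$. Its image $\operatorname{gph}S$ is closed, and it is a homeomorphism onto this image. In $\mathbb C\times(\mathbb R/\mathbb Z)$, the level sets of $x$ and those of $\Psi_h=\Phi\circ h$ are topological circles. Hence the values of $S$ and $S^{-1}$ are Jordan curves.

*The field.* Define $B$ on $\operatorname{gph}S$ by $B(Z(p))=a(p)$. Passing to the limit in (4.2), we see that $B$ has modulus $\omega_1$, that $\|B-I\|\le\varepsilon/2$, and that $|y-x|\le\varepsilon/2$ on $\operatorname{gph}S$.

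Let $p=(x,\varphi)$ and $u\in\mathbb C$. Let $p(t)=(x+tu,\varphi(t))$ solve $\dot\varphi=\beta_k(p(t))u$ with $p(0)=p$. Then $\frac d{dt}\Psi_{h_k}(p(t))=a_k(p(t))u$, so $|Z_k(p(t))-Z_k(p)|\le3|u|$ for $t\in[0,1]$. Therefore

$$d\big(\Psi_{h_k}(p)+a_k(p)u,\ S_{h_k}(x+u)\big)\le|u|\,\omega_1(3|u|).$$

This bound does not depend on $k$ and passes to the limit, as in the stability theorem ([9], Thm. 3.1). So $B$ is an $\omega_1$-field for $S$.

Let $F=S^{-1}$ and $A(x,y)=B(y,x)^{-1}$. By Lemma 1.4(ii), $S$ and $F$ are metrically regular everywhere. By Theorem 2.1, $A(x,y)$ is an inner prederivative of $F$ at $x$ for $y$. Since $\|B^{-1}\|\le2$, we have $\|A-I\|\le\varepsilon$, and $A$ has the Osgood modulus $4\omega_1\le\omega$. This proves (i). Assertion (ii) follows from Theorem 2.2(i), applied to $F$ and to $S$.

*Selections.* Let $s$ be a continuous selection of $S=F^{-1}$ on a nonempty open set, and let $U$ be an open disc whose closure lies in that set. Since $Z$ induces a homeomorphism and $U$ is simply connected, there is a continuous $\psi:U\to\mathbb R$ such that $s=\Psi_h(\cdot,\psi(\cdot))$ on $U$.

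The disc $U$ contains $D_k$ for infinitely many $k$. As $h$ blocks these discs, Lemma 3.2 shows that $s$ is not injective. If $F$ had a continuous injective selection on a nonempty open set, then, by invariance of domain, its inverse would be a continuous injective selection of $S$ on an open set. This proves (iii).

If $s$ belonged to $W^{1,1}(U)$, property (b) would give $\int_U\|Ds\|\ge k$ for infinitely many $k$, which is impossible. Finally, by Baire's theorem, an everywhere differentiable function is Lipschitz on some nonempty open subset of its domain. This proves (iv).

*Higher dimensions.* For $n>2$, use the mapping $(x,x')\mapsto F(x)\times\{x'\}$ on $\mathbb R^2\times\mathbb R^{n-2}$, with the field $A\oplus I$. Assertions (i) and (ii) carry over. A selection of this mapping, or of its inverse, preserves $x'$. If it is injective, it is injective on every slice $x'=\text{const}$. If it belongs to $W^{1,1}_{\rm loc}$, so does its restriction to almost every slice. Thus (iii) and (iv) follow from the planar case. □

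**Corollary 5.2** (Lipschitz threshold)**.** *Let $n\ge2$ and let $\omega$ be a modulus. Consider all mappings $F:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed graph and an $\omega$-field of invertible maps. The following assertions are equivalent.*

(i) *$\omega(t)=O(t)$ as $t\downarrow0$.*

(ii) *Every such $F$ has a bi-Lipschitz branch through every point of its graph.*

(iii) *Every such $F$ has at least one branch.*

(iv) *For every such $F$, the inverse $F^{-1}$ has a continuous $W^{1,1}$ selection on some nonempty open set.*

*Proof.* Theorem 2.2(ii) shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv). If (i) fails, then (1.1) holds, and Theorem 5.1 contradicts both (iii) and (iv). □

## 6. Comparison with other inversion results

The set-valued inversion theorems of Azé [3], Nachi and Penot [12], and Geoffroy and Marcelin [9] give Lipschitz or differentiability properties of the multivalued inverse. Among their hypotheses, the closest to ours is the *quasi-peridifferentiability* of [12]. It asks for a linear map $H$ such that, for every $\delta>0$, there is a neighborhood $V$ of $\bar y$ with

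$$F(x)\cap V+H(x'-x)\subset F(x')+\delta|x'-x|\mathbb B\quad\text{for all }x,x'\text{ near }\bar x.$$

By Lemma 1.4(i), the mapping of Theorem 5.1 and its inverse have this property at every point of their graphs, with invertible $H$. So even this strict form of differentiability, assumed everywhere, does not yield a branch anywhere.

Continuous selections of inverses are the subject of theorems of Bartle–Graves type. Dontchev [5] obtains them for metrically regular mappings whose inverse has locally closed and convex values. For single-valued equations, see Arutyunov, Izmailov and Zhukovskiy [1] and Ekeland and Séré [8]. The standard example showing that metric regularity alone is insufficient is the map $x\mapsto x^2/|x|$ of $\mathbb C$, whose inverse has no continuous selection near $0$. There the derivative has no continuous extension to the exceptional point, and branches exist everywhere else. In Theorem 5.1 the prederivatives are as close to Lipschitz as one wishes, continuous selections pass through every point, and injectivity fails on every open set. We know of no earlier example of this kind.

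The graphs of the maps $A(z)$ form a field of $n$-planes, which relates our question to the Frobenius theorem. Simić [15] proved that theorem for Lipschitz plane fields, and Yao [17] for log-Lipschitz fields that are involutive in the sense of distributions. If an invertible field $A$ extends to such an involutive plane field near the graph, its leaves provide $C^1$ branches. Without involutivity, Lipschitz fields still have branches by Theorem 2.2, whereas log-Lipschitz fields may have none by Theorem 5.1.

Two ideas in the proof have well-known precedents. The successive insertion of small, fast oscillations is in the spirit of Nash [14]. The use of returning paths to rule out a transversal surface is familiar from Sullivan's theory of cone structures [16]. Lemma 3.2 is a topological version of that principle, in which injectivity takes the place of transversality.

In conclusion, Lipschitz continuity of the field is exactly what is needed, among conditions on the modulus in dimension $n\ge2$, to add a local homeomorphism to the inverse mapping theorem of [9]. By Proposition 2.4, this homeomorphism cannot always be chosen of class $C^1$ near a prescribed point. We do not know whether a closed-graph mapping with an invertible Lipschitz field must have a $C^1$ branch somewhere.
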